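# When do competing insurers refuse fairly priced reinsurance? Robust many-insurer games with several perils

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether competing, ambiguity-averse insurers buy reinsurance when its price becomes actuarially fair. Claims are bounded, compound Poisson and arbitrarily dependent. The insurers have exponential utility, peril-specific entropic ambiguity aversion and mean competition weight below one. Reinsurance is priced by the variance principle.

For proportional treaties the equilibrium is unique, and retention vanishes with the loading if and only if an explicit Perron root is at most one. We compute the supremum $\Lambda$ of this root over all claim laws on a given connected graph of insurers and perils. If $\Lambda>1$, there is a claim law under which nobody buys reinsurance at any positive loading, although without ambiguity aversion the same insurers would cede almost everything at small loadings. Some ambiguity profile has this effect if and only if the graph contains a cycle. Among continuous ordered families of treaties, excess-of-loss is the only one for which retention always vanishes with the loading. The threshold persists in the mean-field limit with finitely many types.

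## 1. Introduction

Games with relative performance concerns have been solved in many financial and actuarial models. Espinosa and Touzi (2015) and Lacker and Zariphopoulou (2019) treat portfolio managers. Bensoussan et al. (2014) treat insurers, and Pun and Wong (2016) add model uncertainty. Guan, Liang and Xia (2024), henceforth GLX, solve a robust game of $n$ insurers who buy proportional reinsurance under the variance principle. Each of their insurers has one ambiguity coefficient for the common insurance risk and another for idiosyncratic risk. Their numerical study concludes that competition raises retention and that ambiguity aversion lowers it.

The two forces are not independent. An insurer that is less exposed to a peril than its benchmark fears that the peril will *not* strike. Ambiguity about that peril therefore pushes its retention up. A trace of this effect is present in the calibration of GLX (Remark 2). We ask how far it can go: can ambiguity aversion make a whole market refuse reinsurance, however cheap it is?

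For a single risk-averse buyer, full cover is optimal at a fair price (Mossin, 1968). This can fail under exogenous background risk (Doherty and Schlesinger, 1983). Here there is no such risk, because the benchmark is riskless once everyone is covered.

Several earlier results point towards our question. Gollier (2011) shows that ambiguity aversion can increase a single investor's risk taking. DeMarzo, Kaniel and Kremer (2004) obtain undiversified herding equilibria from community effects. Friedl, Lima de Miranda and Schmidt (2014) find that social comparison lowers insurance demand when risks are correlated. Du, Liang and Wu (2026) show that competition can reverse the worst-case volatility.

The closest work is by Hu and Kong (2026a, b), in a diffusion model with one common insurance noise and no ambiguity. There an insurer may retain risk at a price that is favorable to it, but only because a rival faces an unfavorable one. If nobody's cover is loaded, everyone cedes everything (2026a, Proposition 2.6).

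We work with the compound Poisson model itself and allow several perils. Insurer $i$ has competition weight $\theta_i$, risk aversion $\delta_i$ and ambiguity aversion $\psi_{ij}$ towards peril $j$. We write $i\sim j$ if it writes that peril. Theorem 4.2 gives the exact condition under which proportional cover is refused for a given claim law. Theorem 4.3 shows that some claim law leads to refusal if and only if

$$
\Lambda:=\inf_{\xi\in\mathbb R^n,\ \zeta\in\mathbb R^d}\ \max_{j}\ \frac1n\sum_{i\sim j}\theta_i\cosh^2\!\Big(\frac{\log(\delta_i+\psi_{ij})-\xi_i-\zeta_j}{2}\Big)>1. \tag{1.1}
$$

In that case the unique equilibrium can have no reinsurance at all. What matters is disagreement about *which* perils are ambiguous. Such disagreement is natural when insurers trust their models most in their home markets (Heath and Tversky, 1991; Uppal and Wang, 2003). The exposure graph of GLX is a tree, which explains why the phenomenon cannot occur in their model.

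The remedy lies in the form of the contract. Theorem 5.1 shows that excess-of-loss is the only continuous ordered family of treaties that is immune for all claim laws and preferences in our model. This is a strategic counterpart of the optimality of deductibles (Arrow, 1963). To our knowledge, the threshold, the index (1.1) and this characterization are new.

Several tools are borrowed. The truncation in Appendix A follows Becherer (2006). The comparison in Appendix B is the classical argument for monotone concave maps (Kennan, 2001), and the resulting dichotomy resembles the epidemic threshold of Lajmanovich and Yorke (1976). The exactness of diagonal scaling in Appendix C parallels a result of Colombino and Smith (2016) for positive systems.

Sections 2 and 3 set up the model and the game. Section 4 treats proportional reinsurance, Section 5 other treaties, and Section 6 the mean-field game. Section 7 gives an example and Section 8 concludes. The proofs are in the appendices.

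## 2. Financial model

Fix a horizon $T>0$ and an interest rate $r\ge0$. There are $n\ge2$ insurers and $d$ perils. A claim event is a point $x=(j,y)$ of $E=\{1,\dots,d\}\times[0,L]^n$, meaning that peril $j$ strikes and insurer $i$ receives the claim $y_i$.

Events form a Poisson random measure $N$ with intensity $dt\,\nu(dx)$, where $\nu$ is finite. Let $\tilde N$ be the compensated measure and $\mathbb F$ the augmented natural filtration. Let $\nu_j$ be the restriction of $\nu$ to peril $j$. We assume that $s_i:=\int y_i^2\,d\nu>0$ for all $i$.

An *exposure graph* $\mathcal G$ is a connected bipartite graph on the insurers and the perils. We denote by $\mathcal M(\mathcal G)$ the set of measures $\nu$ as above, with any bound $L$, such that $y_i=0$ $\nu_j$-a.e. whenever $i\not\sim j$. The common-shock model of GLX has one peril shared by all insurers and one private peril for each.

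A *treaty family* is a continuous function $R:[0,1]\times[0,L]\to[0,L]$ that is nondecreasing in each argument, with $R(0,y)=0$ and $R(1,y)=y$. At level $\alpha$, an insurer retains $R(\alpha,y)$ of a claim $y$. Proportional reinsurance is $R(\alpha,y)=\alpha y$, and excess-of-loss reinsurance is $R(\alpha,y)=y\wedge\alpha L$.

A strategy $a_i$ is a predictable $[0,1]$-valued process, identified up to $dt\otimes d\mathbb P$-null sets. The reinsurer charges the expected ceded claims plus $\eta\,c_i(a_i)$, where $\eta>0$ is the loading and

$$c_i(\alpha)=\int\big(y_i-R(\alpha,y_i)\big)^2d\nu .$$

With premium income $p_i$, the surplus satisfies

$$dX_i=\Big[rX_i+p_i-\int y_i\,d\nu-\eta\,c_i(a_i)\Big]dt-\int_E R(a_i,y_i)\,\tilde N(dt,dx).$$

We omit the stock, whose parameters do not enter the retention equations of GLX.

## 3. Robust $n$-insurer game

Let $\theta_i\in(0,1]$, and assume throughout that $\bar\theta:=\frac1n\sum_i\theta_i<1$. Insurer $i$ evaluates $Y_i=X_i-\frac{\theta_i}{n}\sum_kX_k$ with the utility $U_i(x)=-e^{-\delta_ix}/\delta_i$, where $\delta_i>0$. Let $\psi_{ij}\ge0$ and

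$$\gamma_{ij}=\delta_i+\psi_{ij}.$$

Inside an integral over $E$ we drop the peril index, so that $\gamma_i$ means $\gamma_{ij}$ at $x=(j,y)$.

Let $\mathscr A_i$ be the set of predictable fields $\phi(t,x)$ that are bounded, bounded away from zero, and equal to $1$ on perils with $\psi_{ij}=0$. Under the equivalent measure $\mathbb Q^\phi$, the measure $N$ has intensity $\phi\,dt\,d\nu$. With $0/0=0$, define

$$
h_i(\phi)=\int\frac{\phi\log\phi-\phi+1}{\psi_i}\,d\nu,\qquad
J_i(a,\phi)=\mathbb E^{\mathbb Q^\phi}\Big[U_i\Big(Y_i(T)+\int_0^Th_i(\phi_t)\,dt\Big)\Big].
$$

In the HJBI equation for a value function $V$, the penalty contributes $-\delta_iVh_i$. This is the homothetic penalty of Maenhout (2004) used by GLX, written without reference to a candidate value function.

**Definition 3.1.** A profile $a$ is a *robust equilibrium* if, for each $i$, the process $a_i$ maximizes $\inf_{\phi\in\mathscr A_i}J_i(\cdot,a_{-i},\phi)$ over all strategies.

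Let $g(t)=e^{r(T-t)}$. For $a\in[0,1]^n$ set

$$
\ell_i(t,a,x)=g(t)\Big[R(a_i,y_i)-\frac{\theta_i}n\sum_kR(a_k,y_k)\Big],\qquad
B_i(t,a)=-\eta g(t)\Big[c_i(a_i)-\frac{\theta_i}n\sum_kc_k(a_k)\Big].
$$

Then $Y_i(T)=y_i^0+\int_0^TB_i\,dt-\int_0^T\!\int\ell_i\,d\tilde N$ for a constant $y_i^0$. The cost of a relative loss $l$ will be

$$f_{ij}(l)=\frac{1}{\psi_{ij}}\Big[\exp\Big(\psi_{ij}\frac{e^{\delta_il}-1}{\delta_i}\Big)-1\Big]-l,$$

read as a limit when $\psi_{ij}=0$. Its derivative is

$$f_{ij}'(l)=\exp\big(\delta_il+\psi_{ij}(e^{\delta_il}-1)/\delta_i\big)-1 .$$

This derivative is increasing, strictly convex and greater than $-1$. Since $f_{ij}(0)=f_{ij}'(0)=0$ and $f_{ij}''(0)=\gamma_{ij}$, we have

$$f_{ij}'(l)\ge\gamma_{ij}\,l,\qquad\text{with equality only at }l=0. \tag{3.1}$$

For a bounded function $u$ on $E$, put

$$\Pi_i(t,a;u)=B_i(t,a)-\int f_i\big(\ell_i(t,a,x)-u(x)\big)\,\nu(dx).$$

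The static game with payoffs $\Pi_i(t,\cdot\,;0)$ is called the *stage game* at time $t$.

**Proposition 3.2.**

(i) *For any strategies $a_{-i}$, the equation*

$$H_i(t)=\int_t^T\max_{\alpha\in[0,1]}\Pi_i\big(s,\alpha,a_{-i}(s);u_i(s)\big)\,ds-\int_t^T\!\!\int u_i\,d\tilde N \tag{3.2}$$

*has a bounded solution $(H_i,u_i)$. The bound is uniform in $a_{-i}$ and in $\eta\le1$. If $a_{-i}$ is deterministic, one can take $u_i=0$.*

(ii) *A strategy $a_i$ is a robust best response if and only if it attains the maximum in (3.2), $dt\otimes d\mathbb P$-a.e.*

(iii) *A deterministic profile is a robust equilibrium if and only if it is an equilibrium of the stage game for a.e. $t$. Such a profile exists.*

*Proof.* See Appendix A.

## 4. Robust $n$-insurer equilibrium

In this section $R(\alpha,y)=\alpha y$. The marginal cost of retention is

$$F_i(t,a)=\int y_i\,f_i'\big(\ell_i(t,a,x)\big)\,\nu(dx)-2\eta s_i(1-a_i).$$

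**Theorem 4.1.** *For each $\eta>0$ there is exactly one robust equilibrium $a^\eta$. It is deterministic, continuous in $t$ and nondecreasing in $\eta$. The vector $a^\eta(t)$ is the unique solution in $[0,1]^n$ of*

$$F_i(t,a)\le0,\quad\text{with equality if }a_i<1,\qquad i=1,\dots,n. \tag{4.1}$$

*Proof.* See Appendix B.

Define the nonnegative matrix $A$ by

$$D_i=\int\gamma_i\,y_i^2\,d\nu,\qquad A_{ik}=\frac{\theta_i}{nD_i}\int\gamma_i\,y_iy_k\,d\nu,$$

and let $\rho(\nu)$ be its spectral radius. Up to the factor $\theta_i/n$, the entry $A_{ik}$ is the regression coefficient of the claims of $k$ on those of $i$. Each insurer runs this regression with its own weights on the perils.

**Theorem 4.2 (Threshold for a given claim law).**

(i) *If $\rho(\nu)\le1$, then $a^\eta(t)\to0$ as $\eta\downarrow0$ for every $t$. If $\rho(\nu)<1$, then, componentwise,*

$$a^\eta(t)\le\frac{2\eta}{g(t)}(I-A)^{-1}\big(s_k/D_k\big)_{k\le n}.$$

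(ii) *If $\rho(\nu)>1$, there is a nonzero vector $v\ge0$ such that $a^\eta(t)\ge v$ for all $\eta>0$ and all $t$. If $A$ is irreducible, all entries of $v$ are positive.*

*Proof.* See Appendix B.

In case (ii), full cover is an equilibrium when the loading is exactly zero, but it is not the limit of equilibria at positive loadings. The next theorem identifies the populations for which this can happen.

**Theorem 4.3 (Threshold over all claim laws).** *With $\Lambda$ defined in (1.1),*

$$\sup_{\nu\in\mathcal M(\mathcal G)}\rho(\nu)=\Lambda .$$

*Exactly one of the following holds.*

(i) *$\Lambda\le1$, and $a^\eta(t)\to0$ as $\eta\downarrow0$ for every $\nu\in\mathcal M(\mathcal G)$ and every $t$.*

(ii) *$\Lambda>1$, and there is $\nu\in\mathcal M(\mathcal G)$, with one claim vector per peril, such that*

$$a_i^\eta(t)=1\qquad\text{for all }i,\ t\in[0,T]\text{ and }\eta>0 .$$

*For this $\nu$ and the same $\theta_i$ and $\delta_i$, but with $\psi\equiv0$, the retentions are $O(\eta)$.*

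*Proof.* See Appendix C.

Computing $\Lambda$ is a convex program in $n+d$ variables. It can be solved or bounded explicitly in the main cases.

**Corollary 4.4.**

(a) *Suppose that $\log\gamma_{ij}=\xi_i+\zeta_j$ on the edges of $\mathcal G$ for some $\xi,\zeta$. Then $\Lambda=\max_j\frac1n\sum_{i\sim j}\theta_i<1$. This holds if $\psi_{ij}$ does not depend on $j$. It holds for every $\psi$ if $\mathcal G$ is a tree.*

(b) *If the edge $(i,j)$ lies on a cycle, then $\Lambda\to\infty$ as $\psi_{ij}\to\infty$ with all other parameters fixed.*

(c) *If perils $1$ and $2$ are written by all insurers and every other peril by a single insurer, then*

$$\Lambda=\frac12\left[\bar\theta+\Big(\frac1n\sum_i\theta_i\sqrt{\gamma_{i1}/\gamma_{i2}}\Big)^{1/2}\Big(\frac1n\sum_i\theta_i\sqrt{\gamma_{i2}/\gamma_{i1}}\Big)^{1/2}\right].$$

(d) *If $\gamma_{ij}\le K\gamma_{ij'}$ whenever $i\sim j$ and $i\sim j'$, then*

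$$\Lambda\le\bar\theta\,\frac{(1+\sqrt K)^2}{4\sqrt K}.$$

*Equality is attained with two insurers and two perils.*

*Proof.* See Appendix C.

By (a) and (b), trees are exactly the graphs that are safe for every ambiguity profile. On any other graph, one insurer's ambiguity about one peril is enough to stop all purchases for a suitable claim law, however small the competition weights are.

**Remark 1.** The retention equations of GLX have the form (4.1), with $f_{ij}'$ replaced by its tangent $\gamma_{ij}l$ and with each $\nu_j$ a unit mass at the vector of loadings on one Brownian motion. Their graph is a tree, so the corresponding Perron root is at most $\bar\theta$ for all ambiguity coefficients.

**Remark 2.** With the default parameters of GLX, their equations give $a_1(T)\approx0.0904$ and $a_2(T)\approx0.0936$. The relative exposure of insurer 2 to the common noise is proportional to $0.325\,a_2-0.35\,a_1\approx-0.0012$, which is negative. Raising its ambiguity aversion towards that noise therefore raises both terminal retentions slightly. On a cycle, such effects can reinforce one another.

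## 5. Robust equilibrium under general treaties

A treaty family on $[0,L]$ is called *immune* if the following holds for every choice of $n,d,T,r,\nu$ and of preferences as in Section 3. As $\eta\downarrow0$, the essential supremum of the retained claims $R(a_i(t),y_i)$ tends to zero, uniformly over all insurers and all robust equilibria.

**Theorem 5.1.** *A treaty family is immune if and only if it is excess-of-loss up to parametrization, that is,*

$$R(\alpha,y)=y\wedge R(\alpha,L)\qquad\text{for all }\alpha,y. \tag{5.1}$$

(i) *Under (5.1), retained claims are at most $C\eta$ in every robust equilibrium for $\eta\le1$, where $C$ does not depend on $\eta$. In a deterministic equilibrium, the largest retained claims $e_i(t)=\|R(a_i(t),y_i)\|_{L^\infty(\nu)}$ satisfy, for a.e. $t$ and whatever $\psi$ is,*

$$\frac1n\sum_ie_i(t)\le\frac{2\eta L}{1-\bar\theta}\cdot\frac1n\sum_i\frac1{\delta_i}.$$

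(ii) *If (5.1) fails, there are a market with two insurers and two perils, preferences, and a constant $c>0$ with the following property. For every $\eta>0$, some robust equilibrium has both insurers retaining at least $c$ of every claim.*

*Proof.* See Appendix D.

Under excess-of-loss, a marginal unit of retention falls only on claims where the insurer already bears its maximal loss. Under any other family, some of it falls on smaller losses. The insurer may be below its benchmark on those events, and ambiguity aversion can give them an overwhelming weight.

## 6. Robust mean-field game

We return to proportional treaties. There are finitely many types $k$, with rational proportions $w_k>0$, parameters $\theta_k,\delta_k,\psi_{kj}$, and $\sum_kw_k\theta_k<1$. We consider those $n$ for which all $nw_k$ are integers.

Events of each common peril carry a mark, which has a finite intensity measure. Given the peril and the mark, the claims of different insurers are independent and lie in $[0,L]$, and their law depends only on the type. Let $m_k$ be the conditional mean for type $k$, and assume that it is not a.e. zero. Each insurer may also have a private peril, with ambiguity coefficient $\psi_{k0}$. On private events we set all $m_l=0$.

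Let $\pi_k$ be the joint intensity of the event and the claim $y$ of one insurer of type $k$. A *deterministic robust mean-field equilibrium* is a family of functions $a_k(t)$ with the following property. Each $a_k$ is a robust best response, among predictable strategies, to a benchmark that has deterministic drift and loses $\sum_lw_la_l(t)m_l$ at each event. Define

$$A^\infty_{kl}=\theta_kw_l\,\frac{\int\gamma_k\,y\,m_l\,d\pi_k}{\int\gamma_k\,y^2\,d\pi_k}.$$

**Theorem 6.1.** *There is a unique deterministic robust mean-field equilibrium $a^{\eta,\infty}$. The $n$-insurer equilibrium $a^{\eta,n}$ is constant within types, and $|a^{\eta,n}-a^{\eta,\infty}|\le C/(n\eta)$. Below, "large $n$" includes $n=\infty$, and no constant depends on $n$, $\eta$ or $t$.*

(i) *If $A^\infty$ has spectral radius less than one, then $|a^{\eta,n}|\le C\eta$ for all large $n$.*

(ii) *If it has spectral radius greater than one, then $a^{\eta,n}\ge v$ for a nonzero $v\ge0$ and all large $n$.*

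(iii) *Fix a connected graph of types and common perils. The supremum of the spectral radius over claim laws on this graph is the index in (1.1), with the weights $w_k$ in place of $1/n$. If this index exceeds one, there is a claim law for which $a^{\eta,n}\equiv1$ for all $\eta$ and all $n\le\infty$.*

*Proof.* See Appendix E.

## 7. Numerical analysis

Take $n=d=2$, $r=0$, $\delta_i=1$ and $\theta_i=0.9$. Each peril strikes at unit rate, with claim vectors $(\frac12,\frac16)$ and $(\frac16,\frac12)$ respectively. Each insurer trusts its model of its main peril, so that $\psi_{11}=\psi_{22}=0$ and $\psi_{12}=\psi_{21}=\psi$. Then

$$\rho(\nu)=0.45\Big(1+\frac{3(2+\psi)}{10+\psi}\Big),$$

which exceeds one exactly when $\psi>3.5$. By (4.1), the common retention solves

$$f_{11}'(a/5)+\tfrac13f_{12}'(-2a/15)=\tfrac{10}9\eta(1-a),$$

unless the left side is nonpositive at $a=1$, in which case $a=1$. The rounded values are as follows.

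| $\psi$ | $\rho(\nu)$ | $\eta=0.25$ | $\eta=0.05$ | $\eta=0.01$ | $\eta\downarrow0$ |
|---|---|---|---|---|---|
| 0 | 0.72 | 0.62 | 0.26 | 0.07 | 0 |
| 2 | 0.90 | 0.73 | 0.39 | 0.13 | 0 |
| 5 | 1.08 | 0.89 | 0.74 | 0.61 | 0.54 |
| 8 | 1.20 | 1 | 1 | 1 | 1 |

At $\psi=8$ and $a=1$, the left side is about $0.2214-0.2259<0$, so nobody reinsures at any loading. This market attains $\Lambda=1.2$. With excess-of-loss treaties in the same market, Theorem 5.1 bounds the average of the largest retained claims by $10\eta$ in every deterministic equilibrium, for every $\psi$.

## 8. Conclusion

When competing insurers disagree about which shared perils are ambiguous, ambiguity aversion can eliminate their demand for proportional reinsurance. A Perron root decides the outcome for a given claim law, and $\Lambda$ decides whether refusal is possible at all. A tree of exposures rules it out, and so does excess-of-loss cover, alone among the families considered.

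These results concern bounded claims, exponential utility, entropic penalties and open-loop strategies. We have not treated unbounded claims or claims correlated with financial returns.

## Appendix A. Proof of Proposition 3.2

We use the following fact. Suppose that a càdlàg process is bounded by $\Gamma$ on $[t,T]$ and jumps by $u(s,x)$ at the points of $N$, with $u$ predictable. Then

$$|u|\le2\Gamma\qquad ds\otimes\nu\otimes\mathbb P\text{-a.e. on }(t,T]. \tag{A.1}$$

Indeed, $\int_t^T\!\int\mathbf 1_{\{|u|>2\Gamma\}}\,dN=0$, and we take expectations.

**(i)** Let $C_0=\sup|\Pi_i(t,a;0)|$. Let $G(t,u)$ be the driver in (3.2), with $u$ truncated to $[-2C_0T,2C_0T]$. It is bounded at $u=0$ and Lipschitz in $u\in L^2(\nu)$. A BSDE with such a driver and zero terminal value has a unique square-integrable solution $(H,u)$ (Tang and Li, 1994).

On the relevant bounded range, $-\beta_-\le f_i'\le\beta_+$ for constants $\beta_-\in[0,1)$ and $\beta_+\ge0$. Hence

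$$-C_0+\int\beta'u\,d\nu\le G(t,u)\le C_0+\int\beta u\,d\nu,$$

where

$$\beta=\beta_+\mathbf 1_{\{u\ge0\}}-\beta_-\mathbf 1_{\{u<0\}},\qquad \beta'=\beta_+\mathbf 1_{\{u<0\}}-\beta_-\mathbf 1_{\{u\ge0\}}.$$

Take conditional expectations under the measures with intensities $(1+\beta)\nu$ and $(1+\beta')\nu$. This gives $|H(t)|\le C_0(T-t)$. By (A.1), the truncation is inactive. For deterministic rivals, (3.2) is solved by $u=0$ and a deterministic $H$.

**(ii)** Fix $a_i$ and $\phi\in\mathscr A_i$. Write $G_t$ for the maximum in (3.2), put $z=\ell_i-u_i$, and let

$$Z_t=y_i^0+\int_0^t(B_i+h_i)\,ds-\int_0^t\!\!\int\ell_i\,d\tilde N+H_i(t).$$

Then $Z_0$ does not depend on $(a_i,\phi)$, and $J_i(a,\phi)=\mathbb E^{\mathbb Q^\phi}U_i(Z_T)$. We have $|Z_t|\le C(1+N([0,T]\times E))$, and this count has all exponential moments under $\mathbb Q^\phi$. Itô's formula therefore gives

$$J_i(a,\phi)=U_i(Z_0)+\mathbb E^{\mathbb Q^\phi}\int_0^TU_i'(Z_t)\Big[B_i-G_t+h_i(\phi)+\int\Big(z-\phi\,\frac{e^{\delta_iz}-1}{\delta_i}\Big)d\nu\Big]dt.$$

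The bracket is minimized pointwise by

$$\phi^*=\exp\big(\psi_i(e^{\delta_iz}-1)/\delta_i\big)\in\mathscr A_i,$$

and its minimum is $\Pi_i(t,a(t);u_i(t))-G_t\le0$.

If $a_i$ attains the maximum a.e., then $\inf_\phi J_i=U_i(Z_0)$. Otherwise $J_i(a,\phi^*)<U_i(Z_0)$, because $\mathbb Q^{\phi^*}\sim\mathbb P$. A predictable maximizer exists by the measurable maximum theorem, and (ii) follows.

**(iii)** The equivalence is (ii) with $u_i=0$. For existence, note that $B_i$ is additively separable. Moreover, $\ell_i$ is a nondecreasing function of $a_i$ minus a nondecreasing function of $a_{-i}$, and $f_i$ is convex. Thus the stage payoffs are continuous and have increasing differences.

A game on compact intervals with such payoffs has a largest equilibrium (Topkis, 1979). The equilibrium set has a closed graph in $t$. Its largest element is therefore upper semicontinuous, and hence measurable. ∎

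## Appendix B. Proofs of Theorems 4.1 and 4.2

**Lemma B.1.** *For each $i$, let $F_i:[0,1]^n\to\mathbb R$ be convex and nonincreasing in $a_k$ for $k\ne i$, with $F_i(0)\le-\kappa<0$. Let $\epsilon,\epsilon'\ge0$. Suppose that $F_i(a)\le\epsilon$ whenever $a_i>0$, and that $F_i(a')\ge-\epsilon'$ whenever $a_i'<1$. Then $a_i\le a_i'+(\epsilon+\epsilon')/\kappa$ for all $i$.*

*Proof.* Let $\lambda$ be the largest number in $[0,1]$ with $\lambda a\le a'$. If $\lambda<1$, there is an index $i$ with $a_i>0$ and $a_i'=\lambda a_i<1$. For this index,

$$-\epsilon'\le F_i(a')\le F_i(\lambda a)\le\lambda F_i(a)+(1-\lambda)F_i(0)\le\epsilon-(1-\lambda)\kappa .$$

Hence $1-\lambda\le(\epsilon+\epsilon')/\kappa$. Finally, $a-a'\le(1-\lambda)a$. ∎

The lemma applies to $F(t,\cdot)$ with $\kappa=2\eta\min_is_i$, because $f_i'$ is convex and increasing and $\ell_i$ is linear in $a$.

**Proof of Theorem 4.1.** The stage payoff is concave in $a_i$, with derivative $-g(1-\theta_i/n)F_i$. Also $F_i<0$ when $a_i=0$. Hence the stage equilibria are exactly the solutions of (4.1).

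A solution exists by Proposition 3.2. Lemma B.1 gives its uniqueness and its continuity in $t$. The lemma also gives monotonicity in $\eta$, since $F$ is nonincreasing in $\eta$.

Now let $a$ be any robust equilibrium, with solutions $(H_i,u_i)$ of (3.2). Put $m(t)=\max_i\|u_i(t)\|_{L^\infty(\nu)}$. By Proposition 3.2(ii), $a(t)$ satisfies the first-order conditions with $\ell_i-u_i$ in place of $\ell_i$. This replacement changes $F_i$ by at most $Cm(t)$. Lemma B.1, applied in both directions, gives $|a(t)-a^\eta(t)|\le Cm(t)$. Consequently

$$\big|\Pi_i(t,a(t);u_i(t))-\Pi_i(t,a^\eta(t);0)\big|\le Cm(t).$$

Define

$$\Delta_i(t)=H_i(t)-\int_t^T\Pi_i(s,a^\eta(s);0)\,ds,\qquad \Gamma(t)=\max_i\Big\|\sup_{s\ge t}|\Delta_i(s)|\Big\|_{L^\infty(\mathbb P)}.$$

The function $\Gamma$ is monotone, so it is continuous outside a countable set. Applying (A.1) at rational times gives $m\le2\Gamma$ a.e. Conditional expectations in (3.2) now yield

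$$\Gamma(t)\le2C\int_t^T\Gamma(s)\,ds .$$

By Gronwall's lemma $\Gamma=0$. Thus $m=0$ and $a=a^\eta$. ∎

**Proof of Theorem 4.2.** By the definition of $A$,

$$\int\gamma_i\,y_i\,\ell_i(t,a,x)\,d\nu=gD_i\,(a-Aa)_i. \tag{B.1}$$

(i) By (3.1) and (4.1), we have $gD_i(a^\eta-Aa^\eta)_i\le2\eta s_i$. If $\rho(\nu)<1$, then $(I-A)^{-1}\ge0$, and the stated bound follows.

Now assume only that $\rho(\nu)\le1$. Let $a=\lim_{\eta\downarrow0}a^\eta(t)$, which exists by monotonicity. Then

$$0\ge\int y_if_i'(\ell_i)\,d\nu\ge gD_i(a-Aa)_i\qquad\text{for all }i. \tag{B.2}$$

The zero pattern of $A$ is symmetric, so $A$ is a direct sum of irreducible blocks. On a block $I$ with Perron root $\rho_I\le1$ and left Perron vector $w>0$,

$$w\cdot(Aa-a)_I=(\rho_I-1)\,w\cdot a_I\le0 .$$

Since $Aa\ge a$ by (B.2), we obtain $Aa=a$. Equality therefore holds in (B.2), and the strictness in (3.1) gives $y_i\ell_i=0$ $\nu$-a.e.

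Put $z=\frac1n\sum_ka_ky_k$. We have shown that $a_iy_i=\theta_iz$ wherever $y_i>0$, so $a_iy_i\le\theta_iz$ a.e. Averaging over $i$ gives $z\le\bar\theta z$. Thus $z=0$ a.e., and $a=0$ because all $s_i>0$.

(ii) Let $Av=\rho(\nu)v$ with $v\ge0$ nonzero. If $A$ is irreducible, then $v>0$. For each $i$ with $v_i>0$, Taylor's formula and (B.1) give

$$F_i(t,cv)\le-c\,gD_i(\rho(\nu)-1)v_i+O(c^2)<0$$

for a small $c>0$ that does not depend on $t$ or $\eta$. Lemma B.1 yields $a^\eta(t)\ge cv$. ∎

## Appendix C. Proofs of Theorem 4.3 and Corollary 4.4

For use in Appendix E, we allow positive weights $w_i$ in place of $1/n$. Thus $\bar y=\sum_iw_iy_i$ and $A_{ik}=\theta_iw_kD_i^{-1}\int\gamma_iy_iy_k\,d\nu$.

**Step 1: a quadratic form for each peril.** Fix $\omega\in(0,\infty)^n$ and $\lambda>0$. For $y$ supported on $\{i:i\sim j\}$, let

$$S_j(y)=\sum_{i\sim j}\frac{w_i\omega_i\gamma_{ij}}{\theta_i}\,y_i(\lambda y_i-\theta_i\bar y).$$

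Substitute

$$z_i=y_i\sqrt{w_i\omega_i\gamma_{ij}/\theta_i},\qquad b_i=\sqrt{w_i\theta_i\omega_i\gamma_{ij}},\qquad b_i'=\sqrt{w_i\theta_i/(\omega_i\gamma_{ij})}.$$

Then $S_j=\lambda|z|^2-(b\cdot z)(b'\cdot z)$. The maximum of $(b\cdot z)(b'\cdot z)$ over unit vectors is

$$\lambda_j(\omega)=\tfrac12\big(b\cdot b'+|b||b'|\big)=\min_{\zeta\in\mathbb R}\sum_{i\sim j}w_i\theta_i\cosh^2\Big(\frac{\log(\omega_i\gamma_{ij})-\zeta}{2}\Big). \tag{C.1}$$

The second equality follows from $2\cosh^2(x/2)=1+\cosh x$. The maximum is attained in the positive direction $b/|b|+b'/|b'|$.

Hence $S_j$ is positive definite if $\lambda>\lambda_j(\omega)$. If $\lambda<\lambda_j(\omega)$, then $S_j$ is negative at some $y\ge0$. Taking $\omega_i=e^{-\xi_i}$ shows that $\Lambda=\inf_\omega\max_j\lambda_j(\omega)$.

**Step 2: $\rho(\nu)\le\Lambda$.** Let $\lambda=\rho(\nu)$ and $Av=\lambda v$ with $v\ge0$ nonzero. Put $\hat y=(v_iy_i)_i$. For each $i$,

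$$\int\gamma_i\,\hat y_i\Big(\lambda\hat y_i-\theta_i\sum_kw_k\hat y_k\Big)d\nu=0 .$$

Multiply by $w_i\omega_i/\theta_i$ and sum over $i$. This gives $\sum_j\int S_j(\hat y)\,d\nu_j=0$. Since $\hat y$ is not a.e. zero, the forms $S_j$ cannot all be positive definite. Thus $\lambda\le\max_j\lambda_j(\omega)$ for every $\omega$.

**Step 3: sharpness.** Fix $\lambda\in(0,\Lambda)$. Let $\mathcal K\subset\mathbb R^n$ be the convex cone generated by the vectors

$$V(j,y)=\big(\gamma_{ij}\,y_i(\theta_i\bar y-\lambda y_i)\big)_{i\le n},$$

where $j$ is any peril and $y\ge0$ is supported on $\{i:i\sim j\}$. We claim that $\mathcal K$ meets $(0,\infty)^n$.

If it does not, separation gives a nonzero $\tau\ge0$ with $\tau\cdot V(j,y)\le0$ for all such $(j,y)$. Suppose that some entry of $\tau$ vanishes. Since $\mathcal G$ is connected, there are $i\sim j$ and $k\sim j$ with $\tau_i>0=\tau_k$. Take $y_i=\epsilon$, $y_k=1$ and all other entries zero. Then $\tau\cdot V(j,y)>0$ for small $\epsilon$, a contradiction.

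So $\tau>0$. With $\omega_i=\tau_i\theta_i/w_i$, we have $S_j(y)=-\tau\cdot V(j,y)\ge0$ for all $j$ and all admissible $y$. Step 1 gives $\Lambda\le\lambda$, again a contradiction. This proves the claim.

A point of $\mathcal K\cap(0,\infty)^n$ has the form $\int V\,d\nu$ for a finitely supported $\nu$. Positivity of its entries forces $s_i>0$, so $\nu\in\mathcal M(\mathcal G)$. Moreover,

$$\int V_i\,d\nu=D_i\big((A\mathbf 1)_i-\lambda\big).$$

Thus $A\mathbf 1>\lambda\mathbf 1$ in every coordinate, and so $\rho(\nu)>\lambda$. Together with Step 2, this proves that $\sup_\nu\rho(\nu)=\Lambda$.

**Step 4: the two alternatives.** Part (i) follows from Theorem 4.2. If $\Lambda>1$, apply Step 3 with $\lambda=1$.

Replace each $\nu_j$ by a unit mass at the vector $(\|y_i\|_{L^2(\nu_j)})_i$. This preserves the $D_i$ and, by the Cauchy–Schwarz inequality, decreases no entry of $A$. So we still have $A\mathbf 1>\mathbf 1$.

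Next multiply all claims by $\epsilon$, which leaves $A$ unchanged. By (B.1), with $D_i$ computed before scaling,

$$F_i(t,\mathbf 1)=\epsilon^2gD_i\big(1-(A\mathbf 1)_i\big)+O(\epsilon^3).$$

The left side does not depend on $\eta$. It is negative for all $i$ and $t$ once $\epsilon$ is small, so $a^\eta\equiv\mathbf 1$ by Theorem 4.1.

If $\psi\equiv0$, the choice $\xi_i=\log\delta_i$ and $\zeta=0$ shows that the index is at most $\bar\theta<1$. Theorem 4.2(i) then gives retentions of order at most $\eta$. ∎

**Proof of Corollary 4.4.** Write $x_{ij}=\log\gamma_{ij}-\xi_i-\zeta_j$.

(a) We have $\cosh^2\ge1$, with equality when $x_{ij}=0$. On a tree, the equations $x_{ij}=0$ can be solved edge by edge from a root.

(b) The alternating sum $\Sigma$ of the $x_{ij}$ around a cycle with $2q$ edges does not depend on $(\xi,\zeta)$. Some edge of the cycle has $|x_{ij}|\ge|\Sigma|/(2q)$, so

$$\Lambda\ge\frac{\min_i\theta_i}{n}\cosh^2\frac{\Sigma}{4q}.$$

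Finally, $|\Sigma|\to\infty$ as $\psi_{ij}\to\infty$.

(c) Let $L_i=\log(\gamma_{i1}/\gamma_{i2})$. Since $\cosh^2$ is even and convex, the average of the sums in (1.1) for $j=1$ and $j=2$ is at least

$$\frac1n\sum_i\theta_i\cosh^2\frac{L_i-\zeta_1+\zeta_2}{4}.$$

Both sums equal this value when $\xi_i$ is chosen so that $x_{i1}=-x_{i2}$. Private perils can be made to contribute $\theta_i/n$, which is no larger. Minimizing over $\zeta_1-\zeta_2$ as in (C.1) gives the formula.

(d) Take $\zeta=0$, and let $\xi_i$ be the midpoint of the range of $\{\log\gamma_{ij}:j\sim i\}$. Then $|x_{ij}|\le\frac12\log K$, and

$$\cosh^2\big(\tfrac14\log K\big)=\frac{(1+\sqrt K)^2}{4\sqrt K}.$$

By (c), equality holds when $n=2$, $\theta_1=\theta_2$ and $\gamma_{12}/\gamma_{11}=\gamma_{21}/\gamma_{22}=K$. ∎

## Appendix D. Proof of Theorem 5.1

**(i)** Let $a$ be a robust equilibrium, with solutions $(H_i,u_i)$ of (3.2). Fix a time and an outcome at which all the maxima are attained. Put

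$$e_i=\|R(a_i,y_i)\|_{L^\infty(\nu)},\qquad \bar e=\frac1n\sum_ke_k .$$

By (5.1), insurer $i$ retains $y_i\wedge e_i$ $\nu$-a.e. By continuity of $R$, every limit $e\in[0,e_i]$ is available to it. As a function of this limit, $\Pi_i$ is Lipschitz, with a.e. derivative

$$-g\Big(1-\frac{\theta_i}n\Big)\int_{\{y_i>e\}}\big[f_i'(\ell_i-u_i)-2\eta(y_i-e)\big]\,d\nu .$$

For $e<e_i$, the set $\{y_i>e\}$ has positive measure, and $\ell_i\ge g(e-\theta_i\bar e)$ a.e. on it.

Suppose that $g(e_i-\theta_i\bar e)>\|u_i\|_\infty+2\eta L/\delta_i$. By (3.1), the derivative is then negative for $e$ slightly below $e_i$, which contradicts optimality. Since $g\ge1$, we conclude that

$$e_i\le\theta_i\bar e+\|u_i\|_\infty+2\eta L/\delta_i. \tag{D.1}$$

In a deterministic equilibrium we may take $u_i=0$, and averaging (D.1) gives the stated bound.

In general, (D.1) gives $\max_ie_i\le C(\eta+m)$, where $m=\max_i\|u_i\|_\infty$. We have $|B_i|\le C\eta$ and $f_i(0)=0$, and the $u_i$ are bounded uniformly in $\eta\le1$. It follows that $|\Pi_i(t,a;u_i)|\le C(\eta+m)$.

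Define $\Gamma$ as in Appendix B, with $H_i$ in place of $\Delta_i$. Then $m\le2\Gamma$ a.e., and

$$\Gamma(t)\le C\int_t^T\big(\eta+2\Gamma(s)\big)\,ds .$$

Gronwall's lemma gives $m\le C\eta$, and hence $e_i\le C\eta$.

**(ii)** By monotonicity, $R(\alpha,y)\le y\wedge R(\alpha,L)$. If (5.1) fails, this inequality is strict at some point $(\alpha_0,y_*)$. Put

$$P(\alpha)=R(\alpha,y_*),\qquad Q(\alpha)=R(\alpha,L).$$

Then $P(\alpha_0)<Q(\alpha_0)$ and $P(\alpha_0)<P(1)$. By continuity, there is $\alpha_1>\alpha_0$ with $P(\alpha_0)<P(\alpha_1)<Q(\alpha_0)$.

Choose $\epsilon>0$ with $\epsilon L<P(\alpha_1)-P(\alpha_0)$. Let $\alpha_*$ maximize $P-\epsilon Q$ on $[0,\alpha_1]$. Then $P(\alpha_*)\ge P(\alpha_1)-\epsilon L>P(\alpha_0)$, so $\alpha_*>\alpha_0$. Therefore

$$0<P(\alpha_*)<Q(\alpha_*),\qquad \epsilon\big(Q(\alpha_*)-Q(\alpha)\big)\le P(\alpha_*)-P(\alpha)\quad\text{for }\alpha\le\alpha_*. \tag{D.2}$$

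Take $n=d=2$ and $r=0$. Let $\nu_1$ and $\nu_2$ be unit masses at $(L,y_*)$ and $(y_*,L)$. Choose $\theta_1=\theta_2=\theta<1$ so close to one that

$$l_0:=(1-\theta/2)P(\alpha_*)-(\theta/2)Q(\alpha_*)<0 .$$

Let $\psi_{11}=\psi_{22}=0$, $\psi_{12}=\psi_{21}=1$ and $\delta_1=\delta_2=\delta$. As $\delta\downarrow0$, we have $f_{11}'(L)\to0$ and $f_{12}'(l_0)\to e^{l_0}-1<0$. Fix $\delta$ such that $f_{11}'(L)\le\epsilon|f_{12}'(l_0)|$.

Suppose that $a_2=\alpha_*$ and $a_1=\alpha\le\alpha_*$. The relative loss of insurer 1 is at most $L$ on peril 1 and at most $l_0$ on peril 2. Moreover, $B_1$ is nondecreasing in $a_1$. By (D.2), moving from $\alpha$ to $\alpha_*$ changes the stage payoff of insurer 1 by at least

$$\Big(1-\frac\theta2\Big)\Big[|f_{12}'(l_0)|\big(P(\alpha_*)-P(\alpha)\big)-f_{11}'(L)\big(Q(\alpha_*)-Q(\alpha)\big)\Big]\ge0 .$$

By increasing differences, the change is also nonnegative for every $a_2\ge\alpha_*$. The same holds for insurer 2.

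The stage game restricted to $[\alpha_*,1]^2$ has an equilibrium by Topkis's theorem. No deviation below $\alpha_*$ is profitable, so this is an equilibrium of the full stage game. By Proposition 3.2, it defines a constant robust equilibrium. Both insurers retain at least $c=P(\alpha_*)$ of every claim, and $c$ does not depend on $\eta$. ∎

## Appendix E. Proof of Theorem 6.1

The verification argument in Appendix A applies to the representative insurer with $u=0$. Hence the deterministic mean-field equilibria are the solutions of (4.1) for

$$F_k^\infty(t,a)=\int y\,f_k'\Big(g\Big[a_ky-\theta_k\sum_lw_la_lm_l\Big]\Big)d\pi_k-2\eta(1-a_k)\int y^2d\pi_k .$$

Brouwer's theorem, applied to the projection of $a-F^\infty(t,a)$ onto the cube, gives a solution. Lemma B.1 gives its uniqueness and its continuity in $t$.

By Theorem 4.1 and symmetry, $a^{\eta,n}$ is constant within types. Consider any profile $a$ with this property, and condition on the event and on the insurer's own claim. The difference between the empirical average retained claim and $\sum_lw_la_lm_l$ has mean $O(|a|/n)$ and second moment $O(|a|^2/n)$. Taylor's formula gives

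$$|F_k^n(t,a)-F_k^\infty(t,a)|\le C|a|/n, \tag{E.1}$$

with $C$ independent of $\eta$. Lemma B.1 now yields the bound $C/(n\eta)$.

(i) By (3.1) and (E.1),

$$\big(a^{\eta,n}-A^\infty a^{\eta,n}\big)_k\le C\big(\eta+|a^{\eta,n}|/n\big).$$

Apply $(I-A^\infty)^{-1}\ge0$, and absorb the last term for large $n$.

(ii) As in the proof of Theorem 4.2, a small multiple $v$ of a Perron vector satisfies $F_k^\infty(t,v)\le-c<0$ whenever $v_k>0$, uniformly in $t$ and $\eta$. By (E.1), $F^n_k(t,v)<0$ at these indices for large $n$. Lemma B.1 gives $a^{\eta,n}\ge v$.

(iii) Replace the claims by their conditional means and delete the private perils. This preserves the numerators of $A^\infty$ and, by Jensen's inequality, does not increase the denominators. The resulting matrix is that of Appendix C with weights $w_k$, so Steps 2 and 3 give the supremum.

In the market of Step 4, claims are deterministic given the peril, and there are no private perils. Hence $F^n=F^\infty$ on profiles that are constant within types, and $a^{\eta,n}\equiv1$ for every $n$. ∎
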